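# The Price of Span-Agnostic Average-Reward RL: Optimal Tails and Sensitivity to Simulator Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** An average-reward MDP whose optimal bias has span at most $H$ can be solved to accuracy $\widetilde O(\sqrt{H/n})$ from $n$ simulated transitions per state-action pair, whether or not $H$ is known. We ask what knowing $H$ is still good for, and show that it buys reliability. With $H$ known, the probability of a constant loss can be made $e^{-\Theta(n/H)}$, and simulator errors of order $1/H$ can be tolerated. For algorithms attaining the minimax rate for all $H$ at once, the best possible values are $e^{-\widetilde\Theta(\sqrt{n/H})}$ and $\widetilde\Theta((nH^2)^{-1/3})$. We determine the whole tradeoff up to constant factors. A single algorithm attains it without knowing the span, the confidence level or the simulator error. As a special case, we obtain the first span-agnostic sample complexity that is optimal up to a constant. Oracle inequalities turn out to be more fragile, and in expectation they cost an unavoidable factor $\sqrt{\log H}$.

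## 1 Introduction

The difficulty of learning an average-reward Markov decision process (MDP) from a generative model is governed by the span $H$ of its optimal bias function. With $n$ samples per state-action pair, the minimax suboptimality is $\widetilde\Theta(\sqrt{H/n})$ [14]. The span cannot be estimated in general [10, 14]. Nevertheless, Zurek and Chen [15] attained this rate without knowing it, by choosing a horizon or a span constraint from the data. This suggests that knowledge of $H$ is worth at most logarithmic factors.

Their procedures, however, are told how large the error in the data can be. They take the failure probability $\delta$ as an input and assume an exact simulator. We study the following question.

> Can a learner be agnostic to the span and to the size of the error at the same time? If not, what exactly is lost?

It cannot. Let $\zeta$ be the total variation error of the simulator, and put $L=\log(1/\delta)$. Set aside for now the dependence on the numbers of states and actions. A learner that knows $H$, but neither $\delta$ nor $\zeta$, can achieve suboptimality of order

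$$\varepsilon_0=\sqrt{HL/n}+H\zeta. \tag{1}$$

Now take any algorithm whose median suboptimality with an exact simulator is at most $\sqrt{\ell H/n}$ for every $H$. We prove that it must pay the additional term

$$\varepsilon_1=\varepsilon_0^2\,\frac{L+n\zeta}{\ell}, \tag{2}$$

and that a version of empirical span penalization pays no more.

With an exact simulator, $\varepsilon_1=HL^2/(\ell n)$, so the failure probability is only stretched-exponentially small. With an inexact simulator, $\varepsilon_1\ge nH^2\zeta^3/\ell$, so the worst-case loss eventually *increases* with the sample size. Neither effect occurs if one only wants to estimate the optimal gain. Both become stronger for the oracle inequality of [15]. Table 1 gives a summary.

| Learner | Class of MDPs | $\log(1/\text{failure probability})$ | Tolerable simulator error |
|---|---|---|---|
| Knows $H$ | optimal bias span $\le H$ | $\Theta(n/H)$ | $\Theta(1/H)$ |
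| $\ell$-adaptive | optimal bias span $\le H$ | $\Theta(\sqrt{\ell n/H})$ | $\Theta\big((\ell/(nH^2))^{1/3}\big)$ |
| $\ell$-adaptive | some gain-optimal policy has bias span $0$ | $O(\ell)$ | $O(\ell/n)$ |

**Table 1.** Best worst-case guarantees at a small constant accuracy, for $\ell\gtrsim\log(SA)$ and $n\gtrsim\ell H$. Adaptivity is defined in Section 2. The last two rows follow from Theorems 1, 4 and 7.

### 1.1 Related Work

Our algorithm is a variant of the empirical span penalization method of [15], which builds on the clipping operator of Fruit et al. [7]. The sharpest previous bounds are due to Zurek and Chen [16]. They show that $n=\Theta(H\log(SA/\delta)/\varepsilon^2)$ is the minimax sample size for nonadaptive sampling when $H$ is known. They observe that combining their analysis with [15] would cost an extra $\log\log n$ term, and leave open whether it can be removed. Theorem 4 removes it. They also show that the plug-in method, which has no inputs, is optimal in terms of the *diameter* at every confidence level. By Theorem 1, no algorithm has this property for the span.

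For online regret, Zamir et al. [12] prove that not knowing the span increases the lower-order terms. Their separation concerns the burn-in cost of exploration, whereas ours holds with a generative model and widens as $n$ grows. Yang et al. [11] give span-agnostic rates for robust average-reward MDPs and identify the perturbation scale $H\zeta$. There the uncertainty set is given to the learner. Unobserved transitions followed by a slow recovery, one ingredient of our hard instance, appear in the offline lower bound of [17].

Related phenomena are known in statistics. Devroye et al. [5] show that a sub-Gaussian mean estimator must in general depend on $\delta$, although information about the variance can remove this need. Fan and Glynn [6] show that optimized bandit algorithms have heavy regret tails and are sensitive to misspecification. Logarithmic penalties for adaptation go back to Lepski [8], and Theorem 8(c) follows the constrained-risk reasoning of Brown and Low [4].

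Our leave-one-out step combines the absorbing constructions of [1, 15] with the monotone-residual idea of [16]. Self-bounding variance arguments are standard; see, for example, [13, 14].

## 2 Problem Setup

An MDP has $S$ states, $A$ actions, known rewards $r(s,a)\in[0,1]$ and unknown transition rows $P_{sa}$. Policies are stationary and may be randomized. A policy $\pi$ has transition matrix $P_\pi$, reward vector $r_\pi$, gain $\rho^\pi$ and bias $h^\pi$. Write $\operatorname{sp}(x)=\max x-\min x$, and

$$\underline\rho^\pi=\min_s\rho^\pi(s)=\min\{\mu r_\pi:\ \mu\text{ is a stationary distribution of }P_\pi\}.$$

All MDPs are weakly communicating. The optimal gain $\rho^\star$ is then a scalar, and the optimal bias $h^\star$ satisfies [9]

$$\rho^\star+h^\star(s)=\max_a\{r(s,a)+P_{sa}h^\star\}. \tag{3}$$

The suboptimality of $\pi$ is $\operatorname{Gap}(\pi)=\rho^\star-\underline\rho^\pi$. For $H\ge1$, let $\mathcal W(H)$ be the class of MDPs with $\operatorname{sp}(h^\star)\le H$.

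**Sampling model.** A *simulator with error $\zeta$* is a fixed kernel $G$ with $\max_{s,a}\|G_{sa}-P_{sa}\|_{\rm TV}\le\zeta$. It is *exact* if $G=P$. The learner receives $n$ independent samples from each row of $G$, with empirical kernel $\widehat P$. An algorithm is any randomized map from $r$ and the samples to a policy $\widehat\pi$. The policy is evaluated under $P$.

**Adaptivity.** For $\ell\ge1$, an algorithm is *$\ell$-adaptive* if, for every $H\ge1$ and every MDP in $\mathcal W(H)$, with an exact simulator,

$$\Pr\Big(\operatorname{Gap}(\widehat\pi)\le\sqrt{\ell H/n}\Big)\ge\tfrac12 .$$

This constrains only the median. The fixed-$n$ algorithms of [15] are $\ell$-adaptive with $\ell$ polylogarithmic.

Throughout, $c,C,C_0$ are positive absolute constants, $L=\log(1/\delta)$, and $\varepsilon_0,\varepsilon_1$ are given by (1) and (2).

## 3 Main Results

### 3.1 The Price of Adaptivity

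**Theorem 1.** *Let $S\ge4$, $A\ge2$, $H\ge1$, $\delta\in(0,1/16]$ and $\zeta\in[0,1]$. For every $\ell$-adaptive algorithm there are an MDP in $\mathcal W(H)$ and a simulator with error $\zeta$ such that, with probability at least $\delta$,*

$$\operatorname{Gap}(\widehat\pi)\ge c\min\{1,\ \varepsilon_0+\varepsilon_1\}.$$

The hard instance needs only four states and two actions. At that size, choosing the queries adaptively can change only the constants, because $N$ adaptive queries can be answered from $N$ samples per pair.

Uniformly exponential tails are lost even if no rate is required.

**Theorem 2.** *Let $S\ge4$ and $A\ge2$, and let the simulator be exact. Consider a sequence of algorithms for which $\operatorname{Gap}(\widehat\pi)\to0$ in probability on every MDP as $n\to\infty$. For every $b>0$ there is a fixed MDP in $\mathcal W(1)$ on which $\Pr(\operatorname{Gap}(\widehat\pi)\ge1/8)\ge e^{-bn}$ for all large $n$.*

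By contrast, Theorem 3 below shows that a learner told that $H=1$ can fail with probability at most $6SAe^{-cn}$ on all of $\mathcal W(1)$.

### 3.2 Span Penalization Attains the Tradeoff

Set $\gamma=1-1/n$, and define

$$\widehat{\mathcal T}V(s)=\max_a\{r(s,a)+\gamma\widehat P_{sa}V\},\qquad \operatorname{Clip}_M(V)=\min\{V,\ M+\min V\}.$$

The composition $\operatorname{Clip}_M\circ\widehat{\mathcal T}$ is a $\gamma$-contraction. We analyze its exact fixed point.

> **Algorithm 1: Span penalization with penalty $f$**
>
> **Input:** a nondecreasing function $f:[1,\infty)\to[0,\infty]$.
>
> 1. For each $M\in\{1,2,4,\dots\}$ with $M<2n$, compute the fixed point $\widehat V_M$ of $\operatorname{Clip}_M\circ\widehat{\mathcal T}$.
> 2. Choose $\pi_M(s)\in\arg\max_a\{r(s,a)+\gamma\widehat P_{sa}\widehat V_M\}$ and set $\widehat g_M=\min_s\widehat V_M(s)/n$.
> 3. Return $\widehat\pi=\pi_{\widehat M}$, where $\widehat M$ maximizes $\widehat g_M-f(M)$.

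Compared with [15], all span levels share one discount factor, and the penalty need not be a confidence width. The next theorem holds even when the penalty is far smaller than the actual error.

**Theorem 3.** *Take an MDP in $\mathcal W(H)$, a simulator with error $\zeta$, and $\delta\in(0,1)$. Put*

$$t=\log\frac{6SA}\delta,\qquad \eta=\sqrt{\frac{Ht}n}+H\zeta,\qquad \overline M=\sup\{M\ge1: f(M)\le f(8H)+19\eta\}.$$

*With probability at least $1-\delta$, Algorithm 1 satisfies*

$$\operatorname{Gap}(\widehat\pi)\le 2f(8H)+32\eta+40\,\overline M\,(t/n+\zeta).$$

If $H$ is known, take $f=0$ on $[1,8H]$ and $f=\infty$ elsewhere. The gap is then $O(\eta)$ for all $\delta$ and $\zeta$ at once. If $H$ is unknown, we use a square-root penalty.

**Theorem 4.** *There is a constant $C_0$ with the following property. Let $\ell\ge C_0\log(12SA)$ and $f(M)=\sqrt{\ell M/(C_0n)}$. Then Algorithm 1 is $\ell$-adaptive. Moreover, for every $H$, $\delta$ and $\zeta$, every MDP in $\mathcal W(H)$ and every simulator with error $\zeta$, with probability at least $1-\delta$,*

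$$\operatorname{Gap}(\widehat\pi)\le C\Big(\sqrt{\ell H/n}+\varepsilon_0+\varepsilon_1\Big).$$

The first term is the allowance in the definition of adaptivity. The other two match Theorem 1.

If $\delta$ is given and the simulator is exact, choose $\ell=C_0\log(12SA/\delta)$. Then $\varepsilon_1\le\varepsilon_0^2$. Thus $n=O(H\log(SA/\delta)/\varepsilon^2)$ suffices for accuracy $\varepsilon$ without knowledge of $H$, matching the lower bound of [16] up to a constant. The price of adaptivity appears beyond the confidence level for which the algorithm was tuned.

**Corollary 5.** *Let $S\ge4$, $A\ge2$, $\ell\ge C_0\log(12SA)$ and $C\sqrt{\ell H/n}\le\varepsilon\le c$. With an exact simulator,*

$$\inf_{\ell\text{-adaptive}}\ \sup_{\mathcal W(H)}\Pr\big(\operatorname{Gap}(\widehat\pi)\ge\varepsilon\big)=\exp\left(-\Theta\left(\min\left\{\frac{n\varepsilon^2}H,\ \sqrt{\frac{\ell n\varepsilon}H}\right\}\right)\right).$$

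*The algorithm of Theorem 4 attains this for all such $H$ and $\varepsilon$ simultaneously.*

The optimal tail is therefore sub-Gaussian up to $\varepsilon\asymp(\ell H/n)^{1/3}$ and stretched-exponential afterwards.

Zurek and Chen [15] remark that adaptively estimating $\rho^\star$ looks easier than adaptively finding a policy. Together with Theorem 1, the next result separates the two tasks. Let $\widehat g_\infty$ be the common value of $\widehat g_M$ for $M\ge n$, where clipping is inactive.

**Proposition 6.** *In the setting of Theorem 3, $|\widehat g_\infty-\rho^\star|\le13\eta$ with probability at least $1-\delta$.*

This estimator has no tuning parameter, and no term like $\varepsilon_1$ appears.

### 3.3 Oracle Inequalities and Expected Suboptimality

The oracle inequality of [15] replaces $\operatorname{sp}(h^\star)$ by the bias span of any comparator with constant gain. Outside the regime for which the algorithm is tuned, no such guarantee survives, even for a comparator with zero bias.

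**Theorem 7.** *Let $S,A\ge2$ and $n\ge400\ell$. There is an MDP with a gain-optimal policy of zero bias on which every $\ell$-adaptive algorithm has $\operatorname{Gap}(\widehat\pi)\ge1/20$:*

*(a) with probability at least $e^{-2500\ell}$, under the exact simulator;*

*(b) with probability at least $1/2$, under a simulator with error $200\ell/n$.*

The two kinds of guarantee also differ in expectation.

**Theorem 8.** *Let the simulator be exact.*

*(a) With $f(M)=\sqrt{M\log(12SA)/n}$, Algorithm 1 has $\mathbb E\operatorname{Gap}(\widehat\pi)\le C\sqrt{H\log(2SA)/n}$ on $\mathcal W(H)$, for every $H$.*

*(b) With $f(M)=10\sqrt{M\log(2SAM)/n}$ and $H_\pi=\max\{1,\operatorname{sp}(h^\pi)\}$, it satisfies*

$$\mathbb E\operatorname{Gap}(\widehat\pi)\le\inf_{\pi:\ \rho^\pi\text{ constant}}\left\{\rho^\star-\rho^\pi+C\sqrt{\frac{H_\pi\log(2SAH_\pi)}n}\right\}.$$

*(c) Let $S,A\ge2$, $K\ge1$, $H\ge50^4K$ and $n\ge H\log H$. Suppose an algorithm has $\mathbb E\operatorname{Gap}(\widehat\pi)\le\sqrt{K/n}$ whenever some gain-optimal policy has zero bias. Then on some MDP in $\mathcal W(H)$,*

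$$\mathbb E\operatorname{Gap}(\widehat\pi)\ge\frac1{200}\sqrt{\frac{H\log(H/K)}n}.$$

So for fixed $S$ and $A$, adapting to $\operatorname{sp}(h^\star)$ is free in expectation, while adapting to the comparator's span costs a factor of order exactly $\sqrt{\log H}$.

## 4 Proof Sketches

### 4.1 Proof sketch for Theorem 1

The agent can rest for reward $1/2$, or travel along an unrewarded road of length about $H'$ to a region with average reward $1/2+\Delta$. The span of this MDP is of order $H'$. An $\ell$-adaptive algorithm must take the road once $\Delta\gtrsim\sqrt{\ell H'/n}$. The road has two stages, and resting in the second loses all progress. This prevents a randomized policy from hedging.

Now remove the advantage $\Delta$, and send the agent onto the road with probability $\theta$ at every step. Resting is optimal, so the span falls to $H$. A policy that keeps travelling loses about $\theta H'$.

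Sampling noise and simulator error can hide both changes when $\Delta\asymp\varepsilon_0$ and $\theta\asymp L/n+\zeta$. Taking $H'\asymp n\varepsilon_0^2/\ell$ gives $\theta H'\asymp\varepsilon_1$.

### 4.2 Proof sketch for Theorem 3

Concentration for the single vector $h^\star$ gives $\widehat g_M\le\rho^\star+O(\eta)$ for all $M$. It also gives $\widehat g_M\ge\rho^\star-O(\eta)$ for $M\ge4H$. Hence $\widehat M\le\overline M$.

The usual analysis would then bound the gap by $\sqrt{\overline Mt/n}+\overline M\zeta$, which is too large. We instead write $\gamma\widehat V_M=h^\star-u$. The vector $u$ may have span of order $M$, but by (3) its upward drift is only of the order of the error. Its stationary variance is therefore at most $M$ times the error, up to a constant. This replaces $\sqrt{Mt/n}$ by $Mt/n$.

Finally, we allot failure probability to the levels $M$ in proportion to $M$. The union bound then costs only a constant.

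## 5 Conclusion

Knowing the bias span does not change the minimax rate, but it changes the tail exponent and the tolerance to simulator error by polynomial factors. Span penalization attains the best compromise available to an agnostic learner. We have not optimized constants. Two questions remain open: the dependence of this tradeoff on $S$ and $A$ under adaptive sampling, and the effect of corruptions chosen after the samples are seen.

## A Additional Notation and Guide to Appendices

Appendix B proves the upper bounds. Appendix C gives the hard instances and proves the lower bounds.

Write $\mathbb V_p[x]$ for the variance of $x$ under a distribution $p$, and $\mathbb V_Q[x]$ for the vector of row variances under a stochastic matrix $Q$. The point mass at $s$ is $e_s$. Vector inequalities, squares and positive parts are entrywise. We often use $|(p-q)x|\le\|p-q\|_{\rm TV}\operatorname{sp}(x)$.

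**Concentration.** Fix $x$, $(s,a)$ and $t>0$. Bernstein's inequality [3, Theorem 2.10] gives, with probability at least $1-e^{-t}$,

$$(\widehat P_{sa}-G_{sa})x\le\sqrt{2t\mathbb V_{G_{sa}}[x]/n}+t\operatorname{sp}(x)/(3n).$$

We have $\mathbb V_{G_{sa}}[x]\le G_{sa}(x-P_{sa}x)^2\le\mathbb V_{P_{sa}}[x]+\zeta\operatorname{sp}(x)^2$, and $\sqrt{2\zeta t/n}\le\zeta+t/(2n)$. So with the same probability,

$$(\widehat P_{sa}-P_{sa})x\le b^t_{sa}(x):=\sqrt{2t\mathbb V_{P_{sa}}[x]/n}+(t/n+2\zeta)\operatorname{sp}(x). \tag{4}$$

The empirical Bernstein inequality [2, Theorem 1] gives, with probability at least $1-3e^{-t}$,

$$|(\widehat P_{sa}-G_{sa})x|\le\sqrt{2t\mathbb V_{\widehat P_{sa}}[x]/n}+3t\operatorname{sp}(x)/n. \tag{5}$$

**Change of measure.** Suppose $\mathrm{KL}(\mathbb Q'\|\mathbb Q)\le D$ and $\mathbb Q'(E)\ge1/2$. Data processing gives $D\ge\frac12\log(1/\mathbb Q(E))-\log2$, so

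$$\mathbb Q(E)\ge\tfrac14e^{-2D}. \tag{6}$$

In particular, $\mathbb Q(E)\ge\delta$ if $D\le L/4$ and $\delta\le1/16$.

**Lemma 9.** *For a stochastic matrix $Q$, a distribution $\mu$ and a vector $x$ with $\operatorname{sp}(x)\le U$,*

$$\mu\mathbb V_Q[x]\le U^2\|\mu Q-\mu\|_{\rm TV}+2U\mu(Qx-x)_+ .$$

*Proof.* Put $y=\max x-x$, which has entries in $[0,U]$. Then $\mathbb V_Q[x]=(Qy^2-y^2)+(y-Qy)(y+Qy)$, and $y-Qy=Qx-x$. Average over $\mu$. ∎

## B Proofs of the Upper Bounds

The map $\operatorname{Clip}_M$ is monotone and commutes with adding constants, so it is nonexpansive in the sup norm. Hence $\operatorname{Clip}_M\circ\widehat{\mathcal T}$ is a monotone $\gamma$-contraction. Its fixed point satisfies

$$0\le\widehat V_M\le n,\qquad\operatorname{sp}(\widehat V_M)\le M,\qquad\widehat V_M\le r_{\pi_M}+\gamma\widehat P_{\pi_M}\widehat V_M. \tag{7}$$

By monotone iteration, every $Y$ with $\operatorname{sp}(Y)\le M$ and $\widehat{\mathcal T}Y\ge Y$ satisfies $Y\le\widehat V_M$.

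The fixed point does not depend on $M$ once $M\ge n$. Since $f$ is nondecreasing, $\widehat M$ maximizes $\widehat g_M-f(M)$ over *all* powers of two.

### B.1 The empirical gains

**Lemma 10.** *Let $H,t\ge1$ and $\eta=\sqrt{Ht/n}+H\zeta\le1/10$. Fix $h$ with $\operatorname{sp}(h)\le H$, and a scalar $\rho\le1$. With probability at least $1-3SAe^{-t}$, both statements hold.*

*(a) If $r(s,a)+P_{sa}h\le\rho+h(s)$ for all $(s,a)$, then $\widehat g_M\le\rho+6\eta$ for all $M$.*

*(b) If $r_\pi+P_\pi h=\rho+h$ for some $\pi$, then $\widehat g_M\ge\rho-13\eta$ for all $M\ge4H$.*

*Proof.* Work on the event that (5) holds for $x=h$ and all $(s,a)$. Put $z=\sqrt{Ht/n}$.

Let $\pi$ be any policy with $P_\pi h-h\le1$. Let $\nu$ be any distribution with $\|\nu\widehat P_\pi-\nu\|_{\rm TV}\le\beta\le1/H$. Set $X=\nu|(\widehat P_\pi-P_\pi)h|$. Lemma 9 gives $\nu\mathbb V_{\widehat P_\pi}[h]\le H+2H(1+X)$.

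The variance of a mixture is at least the average of the variances. So (5) and Jensen's inequality give

$$X\le z\sqrt{6+4X}+3z^2+H\zeta\le\sqrt6\,z+5z^2+H\zeta+X/2.$$

Since $z\le1/10$, this yields $X\le6\eta$. Therefore

$$|\nu r_\pi-\nu(r_\pi+P_\pi h-h)|\le|\nu(h-\widehat P_\pi h)|+X\le\beta H+6\eta. \tag{8}$$

For (a), take $\pi=\pi_M$, take $\nu$ stationary for $\widehat P_\pi$, and take $\beta=0$. By (7) and (8),

$$\widehat g_M\le\nu\widehat V_M/n\le\nu r_\pi\le\rho+6\eta.$$

For (b), take $\beta=6\eta/H$ and $W=(I-(1-\beta)\widehat P_\pi)^{-1}r_\pi$. Then $\beta W(s)=\nu_sr_\pi$, where the distribution $\nu_s$ solves $\nu_s=\beta e_s+(1-\beta)\nu_s\widehat P_\pi$. In particular, $\|\nu_s\widehat P_\pi-\nu_s\|_{\rm TV}\le\beta$. Thus (8) gives $|\beta W(s)-\rho|\le12\eta$ for every $s$, and so $\operatorname{sp}(W)\le4H$.

Put $g=\rho-12\eta$ and $w=(1-\beta)(W-\min W)$. The entries of $w$ lie in $[0,4H]$, and $r_\pi+\widehat P_\pi w-w=\beta W\ge g$. The vector $Y=w+ng-4H$ is at most $ng$, so

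$$r_\pi+\gamma\widehat P_\pi Y-Y=\beta W-\widehat P_\pi Y/n\ge0 .$$

Hence $\widehat V_M\ge Y$ for $M\ge4H$, which gives $\widehat g_M\ge g-4H/n$. Finally, $4H/n\le4\eta^2\le\eta$. ∎

### B.2 The true gains of the candidate policies

For a fixed vector $\phi$, let $\mathcal G(\phi,t)$ be the event that (4) holds for $x=\phi$ and all $(s,a)$. It has probability at least $1-SAe^{-t}$, and $\mathcal G(0,t)$ always holds.

**Lemma 11.** *Fix $M$, $\phi$ and $t,t'>0$. Outside an event of probability at most $SAe^{-t'}$, the event $\mathcal G(\phi,t)$ implies that for all $s$ and $a=\pi_M(s)$,*

$$r(s,a)+\gamma P_{sa}\widehat V_M-\widehat V_M(s)\ge-b^t_{sa}(\phi)-b^{t'}_{sa}(\gamma\widehat V_M-\phi). \tag{9}$$

*Proof.* Fix $(s,a)$ and condition on the samples from all states other than $s$. For $v\in\mathbb R$, define an operator by $\mathcal L_vx(s)=v$ and

$$\mathcal L_vx(s')=\min\Big\{\widehat{\mathcal T}x(s'),\ M+v,\ M+\min_{s''\ne s}\widehat{\mathcal T}x(s'')\Big\}\qquad(s'\ne s).$$

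This is a monotone contraction that uses no sample from $s$. Its fixed point $V_v$ has two properties.

First, $V_{\widehat v}=\widehat V_M$ for $\widehat v=\widehat V_M(s)$. To see this, put $m=\min\widehat{\mathcal T}\widehat V_M$. Then $\widehat v=\min\{\widehat{\mathcal T}\widehat V_M(s),M+m\}$, so

$$\min\Big\{\widehat v,\ \min_{s''\ne s}\widehat{\mathcal T}\widehat V_M(s'')\Big\}=m.$$

Thus $\mathcal L_{\widehat v}$ fixes $\widehat V_M$.

Second, for $d\ge0$ we have $\mathcal L_{v+d}(V_v+d)\le V_v+d$, and hence $V_{v+d}\le V_v+d$. It follows that

$$\widehat F(v)=r(s,a)+\gamma\widehat P_{sa}V_v-v$$

is nonincreasing in $v$.

Let $\mathcal B$ be the set of $v$ for which (9), with $V_v$ in place of $\widehat V_M$, fails at $(s,a)$. This set is fixed by the conditioning. Define

$$E_v=\{\widehat F(v)\ge0\}\cap\{(\widehat P_{sa}-P_{sa})\phi\le b^t_{sa}(\phi)\}.$$

For $v\in\mathcal B$, the event $E_v$ forces $(\widehat P_{sa}-P_{sa})(\gamma V_v-\phi)>b^{t'}_{sa}(\gamma V_v-\phi)$. By (4), its conditional probability is at most $e^{-t'}$. The events $E_v$ are nested subsets of a finite sample space. So $\bigcup_{v\in\mathcal B}E_v$ is empty or equals one of them, and has probability at most $e^{-t'}$.

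Now suppose that $\mathcal G(\phi,t)$ holds, that $a=\pi_M(s)$, and that (9) fails. Then $\widehat v\in\mathcal B$, and $\widehat F(\widehat v)\ge0$ by (7). Thus the union above occurs. Sum over $(s,a)$. ∎

**Lemma 12.** *Fix $M$ and $t'>0$. Each statement below holds outside an event of probability at most $SAe^{-t'}$.*

*(a) $\underline\rho^{\pi_M}\ge\widehat g_M-10\sqrt{Mt'/n}-4M\zeta$.*

*(b) Let the MDP be in $\mathcal W(H)$, let $M\ge H$, and let $t,\eta$ be as in Lemma 10. On $\mathcal G(h^\star,t)$,*

$$\operatorname{Gap}(\pi_M)\le2(\rho^\star-\widehat g_M)_++6\eta+20M(t'/n+\zeta).$$

*Proof.* Let $(\phi,\bar g)$ be $(0,1)$ for (a) and $(h^\star,\rho^\star)$ for (b). Put $\pi=\pi_M$. In both cases $r_\pi+P_\pi\phi-\phi\le\bar g$. By Lemma 11 we may assume (9).

Set $x=\gamma\widehat V_M$, $u=\phi-x$ and $U=M+\operatorname{sp}(\phi)$, so that $\operatorname{sp}(u)\le U$. Write $b^t(\cdot)$ for the vector with entries $b^t_{s,\pi(s)}(\cdot)$. Since $\widehat V_M-x=\widehat V_M/n\ge\widehat g_M$, inequality (9) gives

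$$r_\pi+P_\pi x-x\ge\widehat g_M-b^t(\phi)-b^{t'}(u). \tag{10}$$

Subtract this from the inequality for $\phi$ to get

$$P_\pi u-u\le\bar g-\widehat g_M+b^t(\phi)+b^{t'}(u). \tag{11}$$

Let $\mu$ be any stationary distribution of $P_\pi$. Put

$$B_1=\mu b^t(\phi),\qquad B_2=\mu b^{t'}(u),\qquad E=(\bar g-\widehat g_M)_++B_1.$$

By (10), $\mu r_\pi\ge\widehat g_M-B_1-B_2$. By (11) and Lemma 9, $\mu\mathbb V_{P_\pi}[u]\le2U(E+B_2)$. With $\tau=t'/n$, Jensen's inequality gives

$$B_2\le2\sqrt{\tau U(E+B_2)}+(\tau+2\zeta)U\le2\sqrt{\tau UE}+B_2/2+(3\tau+2\zeta)U.$$

Hence

$$B_2\le4\sqrt{\tau UE}+6\tau U+4\zeta U. \tag{12}$$

In case (a), $B_1=0$, $E\le1$ and $U=M$. The claim follows from (12) if $M\tau\le1$. Otherwise it is trivial, because $\widehat g_M\le1$.

In case (b), $P_\pi h^\star-h^\star\le1$, so Lemma 9 gives $\mu\mathbb V_{P_\pi}[h^\star]\le2H$. Thus

$$B_1\le2\sqrt{Ht/n}+Ht/n+2H\zeta\le3\eta.$$

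Also $U\le2M$ and $4\sqrt{\tau UE}\le E+4\tau U$. Therefore

$$\rho^\star-\mu r_\pi\le E+B_2\le2E+20M\tau+8M\zeta,$$

which proves (b). ∎

### B.3 Proofs of Theorem 3 and Proposition 6

Both claims are trivial if $\eta>1/10$, so assume $\eta\le1/10$. Apply Lemma 10 to $(h^\star,\rho^\star)$, using in part (b) a policy that attains the maximum in (3). This already proves Proposition 6.

For Theorem 3 we may assume that $\overline M$ is finite. Let $M_0$ be the power of two in $[4H,8H)$. The inequality $\widehat g_{\widehat M}-f(\widehat M)\ge\widehat g_{M_0}-f(M_0)$ and Lemma 10 give

$$\rho^\star-\widehat g_{\widehat M}\le13\eta+f(8H),\qquad f(\widehat M)\le19\eta+f(8H). \tag{13}$$

In particular, $\widehat M\le\overline M$.

For $B\ge1$ and powers of two $M\le B$, set $t_{M,B}=t+\log(2B/M)$. Then

$$\sum_{M\le B}e^{-t_{M,B}}\le e^{-t},\qquad Mt_{M,B}\le Bt+2B/e\le2Bt.$$

Apply Lemma 12(a) with $t'=t_{M,H}$ to every $M<H$. Apply Lemma 12(b) with $t'=t_{M,\overline M}$ to every $M\in[H,\overline M]$. Including Lemma 10 and $\mathcal G(h^\star,t)$, the total failure probability is at most $6SAe^{-t}=\delta$.

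If $\widehat M<H$, then (13) gives

$$\operatorname{Gap}(\widehat\pi)\le13\eta+f(8H)+10\sqrt{2Ht/n}+4H\zeta\le f(8H)+28\eta.$$

If $\widehat M\ge H$, it gives

$$\operatorname{Gap}(\widehat\pi)\le2\big(13\eta+f(8H)\big)+6\eta+40\overline M(t/n+\zeta).\qquad∎$$

### B.4 Proof of Theorem 4

Put $k=\ell/C_0\ge\log(12SA)$. For $f(M)=\sqrt{kM/n}$,

$$\overline M=\frac nk\Big(\sqrt{8kH/n}+19\eta\Big)^2\le16H+722\,n\eta^2/k .$$

If $\eta>1/32$, then $\operatorname{Gap}(\widehat\pi)\le32\eta$, which suffices for both claims below. So assume $\eta\le1/32$. Then $H(t/n+\zeta)\le\eta$, and Theorem 3 gives

$$\operatorname{Gap}(\widehat\pi)\le6\sqrt{kH/n}+672\,\eta+28880\,\eta^2(t+n\zeta)/k. \tag{14}$$

For $\delta=1/2$ and $\zeta=0$, we have $t\le k$ and $\eta\le\sqrt{kH/n}$. The right side of (14) is then at most $1600\sqrt{kH/n}$. Hence the algorithm is $\ell$-adaptive with $C_0=1600^2$.

In general, $t\le k+L$ and $\eta\le\sqrt{kH/n}+\varepsilon_0$. Therefore

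$$\frac{\eta^2(t+n\zeta)}k\le\eta^2+2H\Big(\frac Ln+\zeta\Big)+\frac{2\varepsilon_0^2(L+n\zeta)}k\le3\eta+2C_0\varepsilon_1.$$

Substituting into (14) finishes the proof. ∎

### B.5 Proof of Theorem 8(a) and (b)

Let $Y$ be a standard exponential random variable.

For (a), we may assume $H\le n$. Apply Theorem 4 with $\ell=C_0\log(12SA)$, for every $\delta$. It shows that the gap is stochastically dominated by $C(\sqrt{\ell H/n}+\sqrt{HY/n}+HY^2/n)$. Take expectations.

For (b), put $Z_M=(\widehat g_M-f(M)-\underline\rho^{\pi_M})_+$. For $y\ge0$, Lemma 12(a) with $t'=\log(2SAM)+y$ gives

$$\Pr\Big(Z_M>10\sqrt{My/n}\Big)\le e^{-y}/(2M).$$

Hence $\mathbb EZ_M\le5/\sqrt{Mn}$. Summing over powers of two gives $\sum_M\mathbb EZ_M\le18/\sqrt n$.

Fix $\pi$ with constant gain, and let $M_0$ be the power of two in $[4H_\pi,8H_\pi)$. The choice of $\widehat M$ implies

$$\rho^\pi-\underline\rho^{\widehat\pi}\le(\rho^\pi-\widehat g_{M_0})_++f(8H_\pi)+\sum_MZ_M.$$

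By Lemma 10(b) with $h=h^\pi$, the first term is stochastically dominated by $13\sqrt{H_\pi(\log(3SA)+Y)/n}$. The restriction $\eta\le1/10$ is harmless here, because that term is at most $1$. Take expectations. ∎

## C Hard Instances and Proofs of the Lower Bounds

We describe instances with two actions and with two or four states. They extend to larger $S$ and $A$ as follows.

- At an original state, each extra action is a self-loop with reward $0$.
- At an extra state, every action has reward $1/2$ and leads to a designated original state.

The padded MDPs are weakly communicating. The added rows are the same throughout each family, so they carry no information.

The extra actions cannot help the learner. A policy that uses only self-loops at some state has $\underline\rho^\pi=0$. For any other policy, conditioning on the original actions deletes zero-reward steps and does not decrease the gain in any member of the family. So we may assume that the output avoids the extra actions.

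All our instances have $\rho^\star\ge1/2$, so the self-loops never attain the maximum in (3). The optimal bias at an extra state is that of the designated state minus $(\rho^\star-1/2)$. The span bounds below include these states.

### C.1 A two-state family

Fix $T\ge1$. For $|\sigma|\le1/2$, define the communicating MDP $R_\sigma$ as follows, with designated state $x_0$.

| State | Action | Reward | Transition |
|---|---|---|---|
| $x_0$ or $x_1$ | rest | $1/2$ | to $x_0$ |
| $x_0$ | play | $0$ | to $x_1$ with probability $(1+\sigma)/(2T)$, else stay |
| $x_1$ | play | $1$ | to $x_0$ with probability $1/(2T)$, else stay |

**Lemma 13.** *Let $0<\Delta\le1/2$.*

*(a) $R_\Delta,R_{-\Delta}\in\mathcal W(T)$, and $R_{-\Delta}$ has a gain-optimal policy with zero bias.*

*(b) A policy with gap at most $\Delta/10$ in $R_\Delta$ has gap at least $\Delta/10$ in $R_{-\Delta}$.*

*(c) Let $\delta\le1/16$ and $\Delta\le(\sqrt{TL/n}+T\zeta)/5$. Suppose an algorithm has gap at most $\Delta/10$ on $R_\Delta$ with probability at least $1/2$, under the exact simulator. Then under some simulator with error $\zeta$, it has gap at least $\Delta/10$ on $R_{-\Delta}$ with probability at least $\delta$.*

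*Proof.* Every policy has unique stationary state-action frequencies $\mu_\sigma$. Average $r+P\phi-\phi$ over them, with $\phi(x_0)=0$ and $\phi(x_1)=T$. This gives

$$\rho^\pi=\tfrac12+\tfrac\sigma2\,\mu_\sigma(x_0,\text{play})-T\mu_\sigma(x_1,\text{rest}). \tag{15}$$

(a) Always resting has gain $1/2$ and zero bias. By (15), it is optimal for $\sigma<0$.

For either sign, put $D=h^\star(x_1)-h^\star(x_0)$. Equation (3) at $x_1$ reads $\rho^\star=\max\{1-D/(2T),\,1/2-D\}$. Since $\rho^\star\le1$, we get $D\ge0$, and then $D=2T(1-\rho^\star)$. The span is at most $D+\rho^\star-1/2\le T$.

(b) In $R_\Delta$, always playing has $\mu_\Delta(x_0,\text{play})=1/(2+\Delta)\ge2/5$. So $\rho^\star\ge1/2+\Delta/5$. By (15), a policy with gap at most $\Delta/10$ has $\mu_\Delta(x_0,\text{play})\ge1/5$.

Lowering $\sigma$ only lowers the probability of leaving $x_0$, so also $\mu_{-\Delta}(x_0,\text{play})\ge1/5$. Apply (15) again.

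(c) Write $\Delta=\Delta_1+\Delta_2$ with $0\le\Delta_1\le\sqrt{TL/n}/5$ and $0\le\Delta_2\le T\zeta/5$. Use the simulator $R_{\Delta-2\Delta_1}$. Its distance from $R_{-\Delta}$ is $\Delta_2/T\le\zeta$.

It differs from $R_\Delta$ in one Bernoulli row, by $\Delta_1/T$. Its parameter $q$ in that row satisfies $q(1-q)\ge3/(16T)$. Bounding KL by $\chi^2$, the divergence between the datasets is at most $16n\Delta_1^2/(3T)\le L/4$. Now use (b) and (6). ∎

### C.2 A four-state family

Fix $H\ge1$, $\Delta\in(0,1/4]$ and $\kappa\in(0,1/(4H)]$, and put $\lambda=\Delta\kappa/2$. For $d\in[0,\Delta]$, let $\beta_d=(\frac12-d)e_{x_0}+(\frac12+d)e_{x_1}$. Define the kernel $K_d$ as follows, with designated state $y_1$.

| State | Action | Reward | Next-state distribution |
|---|---|---|---|
| $x_i$, $i\in\{0,1\}$ | either | $i$ | $\lambda e_{y_1}+(1-\lambda)\big[(1-\frac1H)e_{x_i}+\frac1H\beta_d\big]$ |
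| $y_1$ or $y_2$ | rest | $1/2$ | $e_{y_1}$ |
| $y_1$ | go | $0$ | $(1-\kappa)e_{y_1}+\kappa e_{y_2}$ |
| $y_2$ | go | $0$ | $(1-\kappa)e_{y_2}+\kappa\beta_d$ |

For $\theta\in[0,1/2]$, let $P^{d,\theta}$ have rows $(1-\theta)(K_d)_{sa}+\theta e_{y_2}$. These MDPs are communicating.

Each row gives weight at most $1/H$ to $\beta_d$, and $P^{d,\vartheta}\ge(1-\vartheta)K_d$. By convexity of KL, for each of the eight rows,

$$\mathrm{KL}(P^{\Delta,0}_{sa}\|P^{d,\vartheta}_{sa})\le\log\frac1{1-\vartheta}+\frac{(\Delta-d)^2}{H(1/4-d^2)}\le2\vartheta+\frac{6(\Delta-d)^2}H. \tag{16}$$

Also,

$$\|P^{d,\vartheta}_{sa}-P^{0,\theta}_{sa}\|_{\rm TV}\le d/H+|\theta-\vartheta|. \tag{17}$$

**Lemma 14.** *Let $\theta\in(0,1/2]$. Then $P^{\Delta,0}\in\mathcal W(4/\kappa)$ and $P^{0,\theta}\in\mathcal W(H)$. A policy with gap at most $\Delta/4$ in $P^{\Delta,0}$ has gap at least $\dfrac{\theta}{4(\theta+3\kappa)}$ in $P^{0,\theta}$.*

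*Proof.* Let $p$ and $q$ be the policy's probabilities of "go" at $y_1$ and $y_2$.

*The MDP $P^{\Delta,0}$.* If $pq=0$, the chain started at $y_1$ never leaves $\{y_1,y_2\}$, so its gain is at most $1/2$.

Otherwise, split the trajectory into cycles at its entrances to $\{x_0,x_1\}$. In one cycle:

- The chain spends $1/\lambda$ steps in $\{x_0,x_1\}$ on average, each with mean reward $1/2+\Delta$.
- It moves from $y_1$ to $y_2$ an average of $1+(1-q)/(q\kappa)$ times. Each move takes $1/\kappa$ "go" steps at $y_1$ on average.
- It takes $1/\kappa$ "go" steps at $y_2$ on average.

The expected sum of $r-1/2$ over a cycle is therefore

$$\frac\Delta\lambda-\frac1{2\kappa}\Big(2+\frac{1-q}{q\kappa}\Big)=\frac1\kappa\Big(1-\frac{1-q}{2q\kappa}\Big). \tag{18}$$

For $p=q=1$, the mean cycle length is $1/\lambda+2/\kappa$. By the renewal-reward theorem, the gain is $1/2+\Delta/(2+2\Delta)\ge1/2+2\Delta/5$. A policy with gap at most $\Delta/4$ thus has gain above $1/2$. By (18), it satisfies

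$$q>1-2\kappa\ge1/2. \tag{19}$$

A deterministic policy attaining the maximum in (3) is gain-optimal, so it has $p=q=1$. With $m=\beta_\Delta h^\star$, equation (3) then gives

$$h^\star(y_2)=m-\rho^\star/\kappa,\qquad h^\star(y_1)=m-2\rho^\star/\kappa,$$

$$h^\star(x_1)-h^\star(x_0)=\frac1{1-(1-\lambda)(1-1/H)}\le H.$$

Hence $\operatorname{sp}(h^\star)\le H+2/\kappa+1/2\le4/\kappa$.

*The MDP $P^{0,\theta}$.* Set $h(y_1)=h(y_2)=0$ and

$$h(x_1)=-h(x_0)=\frac{1/2}{1-(1-\theta)(1-\lambda)(1-1/H)}\le H/2.$$

Then $r(s,a)+P_{sa}h-h(s)$ equals $0$ for "go" at $y_1$ and $y_2$, and equals $1/2$ for the other six pairs. So $(1/2,h)$ solves (3).

On the four original states, the Bellman operator contracts the span seminorm by the factor $1-\theta$. The solution is therefore unique up to a constant, and $\operatorname{sp}(h^\star)\le H$. Moreover, the gap of a policy is half its stationary frequency of "go" at $y_1$ and $y_2$.

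Under (19), the stationary distribution $\mu$ satisfies

$$\mu(y_2)\ge\theta+(1-\theta)q(1-\kappa)\mu(y_2)\ge\theta+(1-\theta-3\kappa)\mu(y_2).$$

Thus $\mu(y_2)\ge\theta/(\theta+3\kappa)$. The gap is at least $q\mu(y_2)/2\ge\mu(y_2)/4$. ∎

### C.3 Proof of Theorem 1

First apply Lemma 13 with $T=H$ and $\Delta=\min\{1/2,\varepsilon_0/5\}$. Either the algorithm has gap above $\Delta/10$ on $R_\Delta$ with probability at least $1/2$, or part (c) applies. In both cases we obtain the lower bound $c\min\{1,\varepsilon_0\}$. This step holds for every algorithm. It proves the theorem if $\varepsilon_0>1$.

Now let $\varepsilon_0\le1$, so that $H(L/n+\zeta)\le\varepsilon_0$. Define

$$H'=\frac{n\varepsilon_0^2}{400^2\,\ell},\qquad\text{so that}\qquad H'(L/n+\zeta)=\frac{\varepsilon_1}{400^2}.$$

If $H'<16H$, then $\varepsilon_1\le C\varepsilon_0$, and the first step suffices. Otherwise, use the four-state family with

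$$\Delta=\frac{\varepsilon_0}{100},\qquad\kappa=\frac4{H'},\qquad\theta=\frac{L/n+\zeta}{100}.$$

Let $E$ be the event that the output has gap at most $\Delta/4$ when evaluated in $P^{\Delta,0}$. This MDP lies in $\mathcal W(H')$, and $\sqrt{\ell H'/n}=\Delta/4$. By adaptivity, $E$ has probability at least $1/2$ under samples from $P^{\Delta,0}$.

Let the true MDP be $P^{0,\theta}\in\mathcal W(H)$. Let the simulator be $P^{d,\vartheta}$, with $d=H\zeta/100$ and $\vartheta=L/(100n)$. By (17), its error is at most $\zeta$. By (16), the divergence between the datasets is at most

$$8n\Big(\frac{2L}{100n}+\frac{6L}{10^4n}\Big)\le\frac L4.$$

By (6), $E$ has probability at least $\delta$ under this simulator. On $E$, Lemma 14 gives

$$\operatorname{Gap}(\widehat\pi)\ge\frac{\theta H'}{4(\theta H'+12)}\ge c\min\{1,\varepsilon_1\}.$$

Choose whichever of the two constructions gives the larger bound. ∎

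### C.4 Proofs of the remaining results

**Proof of Theorem 2.** Take $H=1$. Choose $\Delta\in(0,1/4]$ and $\theta\in(0,1/2]$ with $16(2\theta+6\Delta^2)<b$, and put $\kappa=\theta/3$. These parameters do not depend on $n$.

For large $n$, the algorithm has gap at most $\Delta/4$ on $P^{\Delta,0}$ with probability at least $1/2$. Apply (16) with $d=0$ and $\vartheta=\theta$, then (6) and Lemma 14. On $P^{0,\theta}\in\mathcal W(1)$, the gap is at least $1/8$ with probability at least $\frac14e^{-16n(2\theta+6\Delta^2)}$. This exceeds $e^{-bn}$ for large $n$. ∎

**Proof of Corollary 5.** Let $J$ be the minimum in the exponent. The range of $\varepsilon$ ensures $J\ge1$. With $\zeta=0$,

$$\varepsilon_0+\varepsilon_1=\sqrt{HL/n}+HL^2/(\ell n).$$

For $L=aJ$ with $a\ge1$, this is at least $\sqrt a\,\varepsilon$. Theorem 1 with a large constant $a$ gives the lower bound on the probability. For $a\le1$, it is at most $(\sqrt a+a^2)\varepsilon$. Theorem 4 with a small constant $a$ gives the upper bound. ∎

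**Proof of Theorem 7.** Take $T=n/(400\ell)$ and $\Delta=1/2$, and let the true MDP be $R_{-1/2}$. Since $\sqrt{\ell T/n}=1/20$, an $\ell$-adaptive algorithm has gap at most $1/20$ on $R_{1/2}$ with probability at least $1/2$.

Part (a) follows from Lemma 13(c) with $\zeta=0$ and $L=2500\ell$. For part (b), use $R_{1/2}$ itself as the simulator. Its error is $1/(2T)=200\ell/n$, and Lemma 13(b) applies. ∎

**Proof of Theorem 8(c).** Take $T=H$, $\zeta=0$, $\delta=(K/H)^{1/4}\le1/50$ and $\Delta=\sqrt{HL/n}/5\le1/10$.

Suppose the algorithm had gap at most $\Delta/10$ on $R_\Delta$ with probability at least $1/2$. By Lemma 13(c), its expected gap on $R_{-\Delta}$ would be at least

$$\frac{\delta\Delta}{10}=\frac{\sqrt L}{50}\Big(\frac HK\Big)^{1/4}\sqrt{\frac Kn}>\sqrt{\frac Kn}.$$

By Lemma 13(a), this contradicts the hypothesis. Hence the expected gap on $R_\Delta\in\mathcal W(H)$ is at least

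$$\frac{\Delta}{20}=\frac1{200}\sqrt{\frac{H\log(H/K)}n}.\qquad∎$$
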